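# Four Points Refute Realizable H-Consistency for Decoupled Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss function is *realizable H-consistent* if, whenever scoring functions from $H$ can classify a source perfectly, approximately minimizing the loss over $H$ gives small error. Long and Servedio (2013) proved that a broad family of losses, including the multiclass LogitBoost loss, lacks this property when $H$ is the class of linear functions. We give a short proof of their theorem. It uses three classes and four equally likely points in the plane, and it never needs to locate a minimizer. The proof also yields more: convexity is unnecessary, one derivative is enough, and the error is at least $1/4$ for every loss in the family.

## 1. Introduction

A standard way to build a $k$-class classifier is to fit one score $h_z(x)$ per class and predict the class with the top score. Many losses used to fit the scores have the *decoupled* form (Zhang, 2004)

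$$L_\ell(y,h_1(x),\dots,h_k(x)) = -h_y(x)+\sum_{z=1}^k \ell(h_z(x)).$$

The choice $\ell(s)=\ln(1+e^s)$ gives the one-versus-rest logistic loss $L_{\rm logit}$, and $\ell(s)=s^2/2$ gives the quadratic loss $L_Q$. Both are consistent when the scores may be arbitrary measurable functions.

The main theorem of Long & Servedio (2013, Theorem 10) shows that restricting to linear scores can destroy this guarantee, even on separable data. It states that $L_\ell$ is not realizable consistent for linear functions whenever $\ell$ is positive, twice continuously differentiable and strictly convex, $\ell(s)\to\infty$ as $s\to\infty$, and $\ell(s)-s$ is bounded below.

**Previous work.** The original proof is the only one we know for this general statement. It places eight classes on a regular octagon, with alternately heavy and light weights. It shows that the expected loss has a unique minimizer and uses symmetry to reduce the sixteen coordinates of that minimizer to two. It then derives two stationarity equations and compares their solutions through local bounds on $\ell''$. We keep its idea of a finite planar source in which one class overwhelms a neighbor.

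Related three-class examples are well known. They include "masking" in least squares (Hastie et al., 2009, Section 4.2) and the failure of one-versus-rest with thresholded halfspaces (Daniely et al., 2012). These concern a single loss or binary-valued scores, so they do not give the theorem. Later work establishes $H$-consistency for other losses (Kuznetsov et al., 2014; Awasthi et al., 2022), or repairs $L_{\rm logit}$ by using piecewise linear scores (Zhang & Agarwal, 2020).

**Our results.** We prove the theorem for all dimensions $n\ge2$ and all $k\ge3$. We assume only that $\ell$ is differentiable and that $\ell(s)$ and $\ell(s)-s$ are bounded below.

The idea is to put class 1 at $2\mathbf x$ and class 2 at $\mathbf x$. The objectives for these two classes then differ by exactly the score at $\mathbf x$, and this forces class 1 to outscore class 2 there. Moving the class-2 point slightly off the ray makes the source separable without correcting the mistake. Two more points keep the relevant weight vectors bounded.

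The ingredients are standard. Splitting a loss into a label-free part and a linear part is discussed by Patrini et al. (2016). Comparing the optimizers of two objectives, and using a first-order condition to make the comparison strict, is familiar from comparative statics (Edlin & Shannon, 1998). Our proofs do not rely on any cited result.

## 2. Preliminaries

### 2.1. Basics

A *source* is a distribution $P$ on $X\times\{1,\dots,k\}$. Scoring functions $h_1,\dots,h_k:X\to\mathbf R$ predict a member of $\operatorname{argmax}_z h_z(x)$. Given a rule for breaking ties, their *error* is the probability, over $(x,y)\sim P$, that the prediction differs from $y$.

### 2.2. Realizable H-consistency

The following notions are those of Long & Servedio (2013). Let $H$ be a class of real-valued functions on $X$.

**Definition 1.** *A source is* realizable w.r.t. $H$ *if some $h_1,\dots,h_k\in H$ satisfy $h_y(x)>\max_{z\ne y}h_z(x)$ with probability 1.*

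**Definition 2.** *Given a source and a loss, a* $\delta$-minimizer *is a tuple in $H^k$ whose expected loss is within $\delta$ of the infimum over $H^k$.*

**Definition 3.** *A loss is* realizable $H$-consistent *if, for every source realizable w.r.t. $H$ and every $\epsilon>0$, some $\delta>0$ ensures that all $\delta$-minimizers have error at most $\epsilon$, however ties are broken.*

## 3. The Crammer–Singer loss

For contrast, we first recall the companion positive result, which concerns the loss of Crammer & Singer (2001):

$$L_{CS}(y,s_1,\dots,s_k)=\max\Big\{0,\;1-s_y+\max_{z\ne y}s_z\Big\}.$$

The argument is essentially Long and Servedio's, and it is not needed in Section 4.

**Theorem 4** (Long & Servedio, 2013). *If $H$ is closed under multiplication by scalars, then $L_{CS}$ is realizable $H$-consistent.*

**Proof:** Let $h_1,\dots,h_k$ realize the source. For $c>0$, the loss of $ch_1,\dots,ch_k$ almost surely lies in $[0,1]$, and it tends to $0$ as $c\to\infty$. By bounded convergence, the infimum of the expected loss is $0$. Every mistake costs at least $1$, so every $\epsilon$-minimizer has error at most $\epsilon$. □

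## 4. Differentiable decoupled losses are not realizable consistent w.r.t. linear functions

From now on, $X=\mathbf R^n$ and $H$ consists of the maps $\mathbf x\mapsto\mathbf w\cdot\mathbf x$.

**Theorem 5.** *Let $n\ge2$ and $k\ge3$. Suppose that $\ell:\mathbf R\to\mathbf R$ is differentiable, and that $\ell(s)$ and $\ell(s)-s$ are bounded below. Then there are a source realizable w.r.t. $H$ and a $\delta>0$ such that every $\delta$-minimizer for $L_\ell$ has error at least $1/4$, however ties are broken. In particular, $L_\ell$ is not realizable $H$-consistent.*

Every $\ell$ allowed by Long and Servedio meets these hypotheses. Their source has $n=2$ and $k=8$, and their error bound depends on $\ell$ and is at most $1/5$.

Adding a constant to $\ell$ does not change the $\delta$-minimizers, so we may assume

$$\ell(s)\ge\max\{0,s\}\quad\text{for all }s. \tag{1}$$

Then $L_\ell\ge0$, so $\delta'$-minimizers exist for every $\delta'>0$. The last sentence of the theorem therefore follows from the one before it. We may also assume $n=2$, since points can be padded with zeros.

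The proof has two parts: (I) we define realizable sources $P_t$, and (II) we show that one of them has the required property.

**(I): The sources $P_t$.** For $t\in[0,1]$, let $P_t$ be uniform on the following four examples.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| point $\mathbf x_i$ | $(2,2)$ | $(1,1+t)$ | $(-1,0)$ | $(0,-1)$ |
| label $y_i$ | 1 | 2 | 3 | 3 |

For $t>0$ this source is realizable. Give classes 1, 2, 3 the weight vectors $\mathbf x_1/\|\mathbf x_1\|$, $\mathbf x_2/\|\mathbf x_2\|$, $(-1,-1)$, and give any other class the vector $\mathbf 0$. At $\mathbf x_3$ and $\mathbf x_4$, only class 3 has a positive score. At $\mathbf x_1$ and $\mathbf x_2$, only classes 1 and 2 do. These two points are not parallel, so the correct class wins strictly by Cauchy–Schwarz.

**(II): For some $t>0$, every $(t/4)$-minimizer scores class 1 strictly above class 2 at $\mathbf x_2$.** This claim finishes the proof, because $\mathbf x_2$ has label 2 and probability $1/4$.

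The expected loss of weight vectors $\mathbf w_1,\dots,\mathbf w_k$ under $P_t$ is $\frac14\sum_z f_z^t(\mathbf w_z)$, where

$$f_z^t(\mathbf w)=\sum_{i=1}^4\Big(\ell(\mathbf w\cdot\mathbf x_i)-1_{y_i=z}\,\mathbf w\cdot\mathbf x_i\Big). \tag{2}$$

By (1), every summand in (2) is nonnegative.

Suppose the claim fails. For each $t\in(0,1]$, choose a $(t/4)$-minimizer that violates it, and let $\mathbf u_t$ and $\mathbf v_t$ be its weight vectors for classes 1 and 2. Each weight vector can be varied separately, so

$$f_1^t(\mathbf u_t)\le\inf f_1^t+t,\qquad f_2^t(\mathbf v_t)\le\inf f_2^t+t,\qquad \mathbf u_t\cdot\mathbf x_2\le\mathbf v_t\cdot\mathbf x_2. \tag{3}$$

These vectors are bounded uniformly in $t$. To see this, let $(a,b)$ be the vector for class $z\in\{1,2\}$. Comparison with $\mathbf 0$ gives $f_z^t(a,b)\le B$, where $B=4\ell(0)+1$. Each summand in (2) is then at most $B$, so (1) gives $(a,b)\cdot\mathbf x_i\le B$ for all $i\ne z$. That is,

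$$-a\le B,\qquad -b\le B,\qquad pa+qb\le B\quad\text{for some }p,q\in[1,2].$$

Hence $a,b\in[-B,3B]$.

We can therefore let $t\to0$ along a sequence on which $\mathbf u_t\to\mathbf u$ and $\mathbf v_t\to\mathbf v$. Write $f_z=f_z^0$ and $\mathbf x=(1,1)$. For each fixed $\mathbf w$, continuity of $\ell$ lets us pass to the limit in $f_1^t(\mathbf u_t)\le f_1^t(\mathbf w)+t$, so $\mathbf u$ minimizes $f_1$. In the same way, (3) shows that $\mathbf v$ minimizes $f_2$ and that $\mathbf u\cdot\mathbf x\le\mathbf v\cdot\mathbf x$.

At $t=0$ we have $\mathbf x_1=2\mathbf x$ and $\mathbf x_2=\mathbf x$, so

$$f_1(\mathbf w)=f_2(\mathbf w)-\mathbf w\cdot\mathbf x\quad\text{for all }\mathbf w. \tag{4}$$

Consequently,

$$f_1(\mathbf v)=f_2(\mathbf v)-\mathbf v\cdot\mathbf x\;\le\; f_2(\mathbf u)-\mathbf u\cdot\mathbf x=f_1(\mathbf u).$$

Thus $\mathbf v$ minimizes both $f_1$ and $f_2$, and both gradients vanish at $\mathbf v$. But by (4) these gradients differ by $\mathbf x\ne\mathbf 0$. This contradiction proves Theorem 5. □

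## 5. Conclusion

Decoupled losses fail on separable data because each class solves its own optimization problem, and these problems differ only by linear terms. Comparing two of them is enough to exhibit a mistake. The comparison needs no symmetry, no uniqueness of minimizers and no curvature estimates.

The octagon construction fixes the points and lets their probabilities depend on $\ell$. Ours fixes the probabilities and lets one point, and hence the margin, depend on $\ell$ through a compactness argument. Appendix A gives an explicit source for $L_{\rm logit}$ and $L_Q$. It also shows that the error can be pushed arbitrarily close to 1 and that three classes are necessary.

## A. Complements to Theorem 5

The proof of Theorem 5 does not use this appendix.

**An explicit source.** For $L_{\rm logit}$ and $L_Q$, the claim in (II) holds with $t=1/1600$. Take $\ell(s)=\ln(1+e^s)$ or $\ell(s)=(s^2+1)/2$. Then (1) holds, $B\le4$ and $|\ell''|\le1$.

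The Hessian of $f_z^t$ has norm at most $\sum_i\|\mathbf x_i\|^2\le15$. A gradient step of size $1/15$ therefore lowers $f_z^t$ by at least $\|\nabla f_z^t\|^2/30$. So wherever $f_z^t$ is within $\eta$ of its infimum, its gradient has norm at most $\sqrt{30\eta}$.

Suppose (3) holds. Since $\mathbf x_1-\mathbf x_2=\mathbf x_2-(0,2t)$,

$$\begin{aligned}f_1^t(\mathbf v_t)-f_1^t(\mathbf u_t)&=f_2^t(\mathbf v_t)-f_2^t(\mathbf u_t)-(\mathbf v_t-\mathbf u_t)\cdot\big(\mathbf x_2-(0,2t)\big)\\&\le t+8Bt\le33t.\end{aligned}$$

So $f_1^t(\mathbf v_t)\le\inf f_1^t+34t$, and

$$1\le\|\mathbf x_1-\mathbf x_2\|=\|\nabla f_2^t(\mathbf v_t)-\nabla f_1^t(\mathbf v_t)\|\le\sqrt{30t}+\sqrt{1020t}<38\sqrt t.$$

This is false for $t=1/1600$.

**Error close to 1, with every label in use.** Fix an integer $N\ge1$. List the second example $N$ times, and move $\mathbf x_1$ to $(N+1,N+1)$. If $k\ge4$, also give $\mathbf x_4$ the label 4, and add distinct unit vectors $\mathbf x_5,\dots,\mathbf x_k$ from the open negative quadrant, with labels $5,\dots,k$.

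The resulting list has $M=N+\max\{k,4\}-1$ entries. For $t>0$, the uniform distribution on it is realizable: use the construction in (I) if $k=3$, and the weight vectors $\mathbf x_z/\|\mathbf x_z\|$ otherwise.

Now repeat (II), summing (2) over the list and using $(t/M)$-minimizers. Here $B=M\ell(0)+1$ and $p,q\in[1,N+1]$, so $a,b\in[-B,(N+2)B]$. Identity (4) is unchanged, because $(N+1)\mathbf x-N\mathbf x=\mathbf x$. Thus for some $t>0$, every $(t/M)$-minimizer has error at least $N/M$. This tends to 1 as $N$ grows.

**Three classes are necessary.** When $k=2$, the loss $L_{\rm logit}$ is realizable $H$-consistent. Writing $y'$ for the other label, the loss equals $\ln(1+e^{-h_y})+\ln(1+e^{h_{y'}})$. On a mistake we have $h_y\le0$ or $h_{y'}\ge0$, so the loss is at least $\ln2$.

Let $\mathbf w_1,\mathbf w_2$ realize the source, and put $\mathbf w=\mathbf w_1-\mathbf w_2$. For $c>0$, the pair $(c\mathbf w,-c\mathbf w)$ almost surely has loss $2\ln(1+e^{-c|\mathbf w\cdot\mathbf x|})$, with $\mathbf w\cdot\mathbf x\ne0$. By bounded convergence, the infimum of the expected loss is $0$. Hence every $\delta$-minimizer has error at most $\delta/\ln2$.
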